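\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathbb{D}[#1\,\|\,#2]}
\newcommand{\CD}[2]{\Delta[#1\,\|\,#2]}
\newcommand{\MP}{\mathsf{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Decentralised Probabilistic Control and its Tractability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic control replaces the minimisation of an expected cost by the projection of a desired trajectory density onto the densities that a policy can realise. For one fully informed agent, the information projection, the moment projection and the R\'enyi projections of order $\alpha\in(0,1)$ between them are all solved by a backward recursion. We determine which of them remain tractable when decisions are based on different information. The answer depends on a single number, the width $w$ of the information pattern. This is the least number of agents with perfect recall among whom the decisions can be divided. If $\alpha\ge 1-1/w$, iterated moment projection converges to the globally optimal value, at a rate that depends neither on the horizon nor on the dynamics. Person-by-person optimal policies of finite models are then team optimal. Nonlinear policies offer no advantage in any linear-quadratic-Gaussian team, Witsenhausen's included. Decentralised partially observed Markov models with bounded total cost admit a randomised polynomial-time approximation scheme. If $\alpha<1-1/w$, the first three conclusions fail and approximation is NP-hard, however small the cost is relative to the regularisation. The hardness result covers K\'arn\'y's original design with two agents.
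\end{abstract}

\end{frontmatter}

\section{Introduction}

Decentralised control studies several agents who pursue a common goal on the basis of different information. Little of the single-agent theory survives in this setting. A policy that no agent can improve alone may be far from optimal for the team. Linear dynamics, Gaussian noise and quadratic cost no longer imply that a linear policy is optimal \cite{witsenhausen}. Finite problems are NP-hard with two decisions \cite{tsitsiklis} and NEXP-complete over a longer horizon \cite{bernstein}. The classical positive results therefore restrict the information pattern, and usually the cost as well \cite{radner,hochu,rotkowitzlall,lauritzen}.

Probabilistic control changes the criterion instead. K\'arn\'y \cite{karny} asked for the policy whose closed-loop density is closest, in relative entropy, to a desired density. Lefebvre \cite{lefebvre} placed this information projection at one end, $\alpha=0$, of a family of R\'enyi projections. The other end, $\alpha=1$, is a moment projection that can be computed by inference alone. For a fully observed Markov chain he solved every member of the family by a backward recursion, and he showed that the two ends majorize the stochastic and the risk sensitive optimal control objective. He also raised the question of what these formulations have to offer over optimal control. With full information both rest on dynamic programming. The question is most pressing where dynamic programming is not available.

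Related ideas have been tried in that setting. Expectation-maximization has been applied to decentralised planning, with local guarantees \cite{kumar}. Entropy regularisation yields a unique equilibrium when the temperature dominates the coupling between the agents; see \cite{xie} for a recent instance. Sufficient noise and risk aversion convexify parametrised policy search \cite{dvijotham}, and linear policies are optimal in Witsenhausen's example under an induced norm criterion \cite{rotkowitz}. Closest to the present work is the R\'enyi projection onto product distributions, which in our terms is a team whose agents act once and observe nothing. That problem is convex for $\alpha\ge1/2$ with two factors \cite{lapidoth} and for $\alpha\ge1-1/n$ with $n$ factors \cite{tomamichel}, and alternating minimisation for two factors is analysed in \cite{burri}.

We show that an arbitrary sequential decision problem has a threshold of this kind, that it is determined by the width $w$ of the information pattern and not by the number of decisions, and that it is sharp. The contribution has three parts.
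\begin{enumerate}
\item For $\alpha\ge1-1/w$ we prove that iterated moment projection solves the R\'enyi problem globally, on general spaces and for any nonnegative cost (Theorem~\ref{thm:conv}). Pattern by pattern, this is exactly the range in which person-by-person optimality implies team optimality (Theorem~\ref{thm:pbp}).
\item We prove that linear-Gaussian policies achieve the optimal value in all linear-quadratic-Gaussian teams of width $w$ if and only if $\alpha\ge1-1/w$ (Theorem~\ref{thm:lqg}).
\item For $n$ agents that control a partially observed Markov chain we prove a computational dichotomy at every temperature. There is a randomised polynomial-time approximation scheme if $\alpha\ge1-1/n$ (Theorem~\ref{thm:alg}). Otherwise approximation is NP-hard (Theorem~\ref{thm:hard}).
\end{enumerate}

Hence probabilistic control can remove the three classical obstacles of decentralised control, and whether it does is decided by the proximity measure. Below the threshold no amount of regularisation restores tractability.

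\section{Background}

\subsection{Notation}

All spaces are standard Borel. The relative entropy of two laws is written $\KL{q}{q'}$. We write $q(u|y)$ for the conditional law of $u$ given $y$ under $q$. The R\'enyi order is $\alpha$, and $\gamma=1-\alpha$ throughout. Unless stated otherwise, $0<\alpha<1$.

\subsection{Agents and information patterns}\label{sec:model}

A trajectory is a sequence $\xi=(x_0,u_0,\dots,u_{T-1},x_T)$. The state $x_t$ is drawn from a fixed kernel given the past. The control $u_t$ is drawn from a rule $\pi_t(\cdot|y_t)$. Here the \emph{information} $y_t$ is a given measurable function of $(x_0,u_0,\dots,x_t)$. Measurement noise is regarded as part of the state, and simultaneous decisions are listed in any order. A policy $\pi=(\pi_t)$ induces a closed-loop law $p_\pi$.

Write $s\prec t$ if $s<t$ and $(y_s,u_s)$ is a measurable function of $y_t$. In words, decision $t$ is taken knowing what was known and what was done at decision $s$. This is a partial order, and a chain in it is an agent with perfect recall. The \emph{width} $w$ of the pattern is the largest number of pairwise incomparable decisions. By Dilworth's theorem \cite{dilworth} it equals the least number of chains into which the decisions can be partitioned. We put
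\begin{equation}
\theta=w(1-\alpha),
\end{equation}
so that $\alpha\ge1-1/w$ reads $\theta\le1$.

Witsenhausen's example has width two. Our other standard example is the finite \emph{decentralised partially observable Markov decision process} (Dec-POMDP). This is a controlled Markov chain with stage costs, given by rational tables and a horizon in unary. At every stage each of $n$ agents reads a function of the state and chooses a control on the basis of all its own readings and earlier controls. The width is at most $n$, whatever the horizon.

\subsection{Probabilistic control criteria}

Fix a prior policy $\rho$ and a measurable cost $c(\xi)\in[0,\infty)$. Write $p=p_\rho$. In a Dec-POMDP the prior is a table that depends on the latest reading. Following \cite{lefebvre}, the desired law is $p^*\propto e^{-c}p$. Policies are taken to have densities $h_t(y,u)$ with respect to $\rho_t(\cdot|y)$, so that
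\begin{equation}
L_\pi=\frac{\mathrm{d}p_\pi}{\mathrm{d}p}=\prod_t h_t(y_t,u_t).
\end{equation}
Nothing is lost by this, because a singular part never improves the criteria below.

The R\'enyi divergence of order $\alpha$ between $p^*$ and $p_\pi$, in the normalisation of \cite{lefebvre}, equals $(J[\pi]+\log\E_p e^{-c})/\gamma$, where
\begin{equation}\label{eq:J}
J[\pi]=-\frac1\alpha\log Z[\pi],\qquad Z[\pi]=\E_p\big[e^{-\alpha c}L_\pi^{\gamma}\big]\le1 .
\end{equation}
The R\'enyi projection minimises $J$ over all policies that respect the information pattern. Since $Z[\pi]=\E_{p_\pi}e^{-\alpha(c+\log L_\pi)}$, the criterion is a risk seeking evaluation of the regularised cost $c+\log L_\pi$. For $\alpha=0$ it is defined as K\'arn\'y's objective
\begin{equation}\label{eq:J0}
J[\pi]=\E_{p_\pi}c+\KL{p_\pi}{p}.
\end{equation}
The regularisation has unit weight. If $c$ takes values in $[0,\beta]$, then $\beta$ plays the role of an inverse temperature.

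\subsection{Moment projection}

For a law $q$ with density $r=\mathrm{d}q/\mathrm{d}p$, let $\MP[q]$ be the policy with rules $q(u_t|y_t)$. Its densities are
\begin{equation}\label{eq:M}
h_t(y_t,u_t)=\frac{\E_p[r\,|\,y_t,u_t]}{\E_p[r\,|\,y_t]},
\end{equation}
with $h_t=1$ where the denominator vanishes. This is the moment projection of $q$ onto the feasible closed-loop laws. It is obtained by conditioning, under any information pattern. We measure the discrepancy between $\MP[q]$ and another policy by
\begin{equation}
\CD{q}{\pi}=\sum_t\E_q\,\KL{q(u_t|y_t)}{\pi_t(u_t|y_t)} .
\end{equation}

\section{Majorizing-minimizing under an information pattern}

\subsection{Width and majorisation}

The information pattern enters the positive results through one inequality.

\begin{lemma}\label{lem:width}
For all laws $q,q'\ll p$ we have $\CD{q}{\MP[q']}\le w\,\KL{q}{q'}$.
\end{lemma}

To a policy with $Z[\pi]>0$ we attach the geometric mixture of the desired and the closed-loop law,
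\begin{equation}
q_\pi=\frac{e^{-\alpha c}L_\pi^\gamma}{Z[\pi]}\,p\ \propto\ (p^*)^\alpha\,p_\pi^{1-\alpha}.
\end{equation}
Call a law $q$ \emph{admissible} if $\E_qc$ and $\KL{q}{p}$ are finite. For such a law put
\begin{equation}
\Phi[q]=\alpha\,\E_qc+\KL{q}{p}-\gamma\,\CD{q}{\rho}.
\end{equation}
The last term is finite by Lemma~\ref{lem:width}, since $\MP[p]=\rho$.

\begin{lemma}\label{lem:mm}
(i) If $Z[\pi]>0$, then $\CD{q_\pi}{\pi}$ is finite and $\E_{q_\pi}c+\KL{q_\pi}{p}\le J[\pi]$. In particular $q_\pi$ is admissible.

(ii) If $q$ is admissible and $\CD{q}{\pi}$ is finite, then $Z[\pi]>0$ and
\begin{equation}\label{eq:identity}
\alpha J[\pi]+\KL{q}{q_\pi}=\Phi[q]+\gamma\,\CD{q}{\pi}.
\end{equation}
\end{lemma}
Both lemmas are proved in \ref{app:lemmas}.

As a function of $\pi$, the right side of (\ref{eq:identity}) majorizes $\alpha J$, touches it where $q_\pi=q$, and is minimised by $\MP[q]$. The choices $\pi=\MP[q]$ and $q=q_\pi$ give, respectively,
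\begin{equation}\label{eq:sandwich}
\alpha J[\MP[q]]\le\Phi[q],\qquad \Phi[q_\pi]\le\alpha J[\pi].
\end{equation}
Together the lemmas also give, for admissible $q$ with $\KL{q}{q'}<\infty$,
\begin{equation}\label{eq:key}
\alpha J[\pi]+\KL{q}{q_\pi}\le\Phi[q]+\theta\,\KL{q}{q'}\qquad\text{if }\pi=\MP[q'].
\end{equation}

\subsection{Iterated moment projection}

The associated majorizing-minimizing scheme is
\begin{equation}\label{eq:iter}
\pi^0=\rho,\qquad\pi^{k+1}=\MP[q_{\pi^k}].
\end{equation}
By (\ref{eq:sandwich}) it never increases $J$. The scheme is the fixed point iteration for $\alpha$-divergences from approximate inference \cite{minka}, whose descent property is known \cite{daudel}. The point here is that it is global.

\begin{theorem}\label{thm:conv}
Let $\alpha\ge1-1/w$ and put $S_k=\theta^{-1}+\dots+\theta^{-k}\ge\max\{k,\theta^{-k}\}$. Then, for every $k\ge1$,
\begin{equation}
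J[\pi^k]-\inf_\pi J[\pi]\le\frac{1-\alpha}{\alpha}\,\frac{J[\rho]}{S_k}.
\end{equation}
If $\alpha>1-1/w$, an optimal policy exists, all optimal policies have the same closed-loop law, and $p_{\pi^k}$ converges to that law in total variation.
\end{theorem}
\ref{app:conv} contains the proof. It telescopes (\ref{eq:key}) in the manner of \cite{arimoto,lu}. No continuity, compactness or convexity is assumed of the model.

\begin{remark}
The threshold can also be seen on the side of the policies. Grouping the factors of $L_\pi$ by chains gives $L_\pi=L_1\cdots L_w$. By perfect recall each $L_i$ ranges over a convex set, that of the realisation weights of \cite{koller}. The function $(L_1\cdots L_w)^\gamma$ is concave precisely when $w\gamma\le1$. In a Dec-POMDP this concave program has exponentially many variables, so concavity alone does not yield an efficient algorithm.
\end{remark}

\begin{remark}\label{rem:rsoc}
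Let $m[\pi]=-\alpha^{-1}\log\E_{p_\pi}e^{-\alpha c}$ be the unregularised risk seeking objective. H\"older's inequality gives $\gamma m[\pi]+\alpha m[\rho]\le J[\pi]$, with equality at $\pi=\rho$. So the R\'enyi problem is itself a majorizer of decentralised risk sensitive control, in the sense of \cite{lefebvre}. Theorem~\ref{thm:conv} minimises this majorizer globally. It makes no claim about the global minimum of $m$.
\end{remark}

\section{Person-by-person optimality revisited}

A policy is \emph{person-by-person optimal} if $J$ cannot be decreased by changing a single rule $\pi_t$. For the expected cost, Radner \cite{radner} gave convexity conditions under which this implies optimality in a static team. For the R\'enyi criterion we can say exactly when the implication holds for all costs.

A pattern is called \emph{structural} if it lists for each decision the set $Y_t$ of earlier variables, controls or components of states, that make up $y_t$. Such a pattern can be specified without reference to a particular model. Its order is given by $s\prec t$ if and only if $Y_s\cup\{u_s\}\subseteq Y_t$.

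\begin{theorem}\label{thm:pbp}
(i) If $\alpha\ge1-1/w$, then in every finite model of width $w$ every person-by-person optimal policy is optimal.

(ii) Let $\alpha<1-1/w$. For every structural pattern of width $w$ and every $C>0$ there is a model with this pattern, and with binary variables, in which the prior is person-by-person optimal, the iteration (\ref{eq:iter}) never leaves the prior, and $J[\rho]\ge\inf J+C$.
\end{theorem}
The proof is given in \ref{app:pbp}. It also shows that the constant in Lemma~\ref{lem:width} cannot be improved for any structural pattern.

\section{Explicit solutions, algorithms and their limits}

\subsection{Linear-Gaussian teams}

A policy is \emph{linear-Gaussian} if $\pi_t(\cdot|y)=\mathcal N(K_ty+k_t,\Sigma_t)$ with $\Sigma_t$ positive definite. In a linear-quadratic-Gaussian (LQG) team every state is an affine function of the past plus independent Gaussian noise, every $y_t$ is a linear function of the past, the prior is linear-Gaussian, and $c$ is a nonnegative quadratic function. No nestedness of the information is assumed.

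\begin{theorem}\label{thm:lqg}
(i) Let $\alpha\ge1-1/w$. In every LQG team of width $w$ the iterates (\ref{eq:iter}) are linear-Gaussian. Hence the infimum of $J$ over linear-Gaussian policies equals the infimum over all policies. If $\alpha>1-1/w$, it is attained by a linear-Gaussian policy.

(ii) Let $\alpha<1-1/w$. For every $C>0$ there is an LQG team of width $w$ in which one nonlinear policy improves on every linear-Gaussian policy by at least $C$.
\end{theorem}
See \ref{app:lqg} for the proof. The nonlinear policy quantises, as do the policies that Mitter and Sahai \cite{mitter} used for Witsenhausen's example.

\begin{example}
Suppose that $p$ is centred with precision matrix $P_0$ and that $c=\frac12\xi^\top Q\xi$. Let $P_k$ be the closed-loop precision under $\pi^k$. One step of (\ref{eq:iter}) forms the Gaussian law with precision $\alpha(P_0+Q)+(1-\alpha)P_k$ and regresses each $u_t$ on $y_t$ under that law. For Witsenhausen's information pattern and any $\alpha>1/2$, these regressions converge to the optimum over all measurable policies. The error in $J$ after $k$ steps is at most $(2-2\alpha)^kJ[\rho]$.
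\end{example}

\subsection{A path integral algorithm}

In general a policy is too large to be written down, but an agent only needs to evaluate it at the information it actually receives. We do so by nested simulation, as in \cite{kearns}. The depth of the nesting will depend on the accuracy and not on the horizon, a principle used for optimal stopping in \cite{chen}.

We assume a \emph{prior simulator}. One call draws a control from $\rho_t(\cdot|y)$, or a trajectory from $p$, or a trajectory from $p(\cdot|y_t=y,u_t=u)$. The cost and the information variables of a trajectory can be evaluated. Thus inference is required only for the system under its prior policy.

Fix $\delta\in(0,1]$ and an integer $N\ge2$. Starting from $\hat h^0_t=1$, define three random procedures that call one another:
\begin{equation}\label{eq:proc}
\begin{aligned}
\hat g^j(\xi)&=e^{-\alpha c(\xi)}\prod_t\hat h^j_t(y_t,u_t)^\gamma,\\
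\hat W^j_t(y,u)&=\delta+\frac1N\sum_{l=1}^N\hat g^j(\xi_l),&&\xi_l\sim p(\cdot|y_t=y,u_t=u),\\
\hat h^{j+1}_t(y,u)&=\frac{N\,\hat W^j_t(y,u)}{\hat W^j_t(y,u)+\sum_{l=2}^N\hat W^j_t(y,v_l)},&&v_l\sim\rho_t(\cdot|y).
\end{aligned}
\end{equation}
All calls use independent randomness, except that the two occurrences of $\hat W_t^j(y,u)$ in the last line denote the same draw.

The policy $\hat\pi^{j+1}$ acts by importance resampling. Given $y_t$, it draws $N$ controls from the prior and selects one with probability proportional to $\hat W^j_t$. By exchangeability its density is the mean of $\hat h^{j+1}_t$. Its execution needs neither communication nor shared randomness.

\begin{theorem}\label{thm:alg}
Let the width be at most $w$, where $w\ge2$, and let $\alpha\ge1-1/w$. Suppose that $0\le c\le\beta$. Given $\varepsilon\in(0,1]$, let $k\ge1$ satisfy $S_k\ge32\beta/\varepsilon$. There is an algorithm that makes
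\begin{equation}\label{eq:calls}
(2Te^\beta/\varepsilon)^{O(k)}
\end{equation}
calls to the prior simulator and returns a number $\hat J$ and an index $j\le k$ such that, with probability at least $9/10$,
\begin{equation*}
|\hat J-\inf J|\le\varepsilon,\qquad J[\hat\pi^j]\le\inf J+\varepsilon .
\end{equation*}
Each decision of $\hat\pi^j$ also takes at most (\ref{eq:calls}) calls. The implied constant is absolute.
\end{theorem}
We prove this in \ref{app:alg}. The bound does not involve the state, information or control spaces. One may take $k=O(\log(2+\beta/\varepsilon))$ for fixed $\theta<1$, and $k=\lceil32\beta/\varepsilon\rceil$ at the threshold.

Under its prior, a Dec-POMDP is a hidden Markov model from the viewpoint of each agent. Forward filtering and backward sampling therefore implement the prior simulator in polynomial time. For fixed $\beta$ and $\varepsilon$, the algorithm then runs in time polynomial in the horizon and in the size of the tables. It competes with all history dependent decentralised policies.

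\subsection{Hardness below the threshold}

One might expect the remaining orders to become tractable at high temperature, where the regularisation dominates the cost. They do not.

\begin{theorem}\label{thm:hard}
Let $n\ge2$, $0\le\alpha<1-1/n$ and $\beta>0$. There are $\varepsilon>0$ and $H\in\mathbb N$ for which the following problem is NP-hard. Given an $n$-agent Dec-POMDP with its prior, with binary controls, horizon $H$ and total cost in $[0,\beta]$, compute $\inf J$ to within $\varepsilon$.
\end{theorem}
The reduction is in \ref{app:hard}. Its main device is a routine that one agent adopts because it saves a little cost in the typical situation. In a rare situation, which that agent cannot recognise, another agent's decision triggers the routine to no purpose. The team then pays a large relative entropy, so that small costs simulate large ones.

Theorems~\ref{thm:alg} and~\ref{thm:hard} combine into a dichotomy. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $n\ge2$, a rational $\alpha\in[0,1)$ and any $\beta>0$. Then probabilistic control of $n$-agent Dec-POMDPs with total cost in $[0,\beta]$ has a randomised polynomial-time additive approximation scheme if and only if $\alpha\ge1-1/n$.

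\section{Conclusion}

With full information, the R\'enyi formulations of probabilistic control are all solved by the same kind of recursion. Under a general information pattern they split at $\alpha=1-1/w$. On the side of the moment projection, the decentralised problem reduces to a short sequence of inference problems, person-by-person optimality suffices, and LQG teams need only linear policies. On the side of the information projection these properties are lost, and approximation is hard at every temperature.

The results concern the probabilistic criterion. They do not make unregularised decentralised control tractable. Moreover the degree of the polynomial in Theorem~\ref{thm:alg} grows as $\varepsilon$ decreases, so the algorithm is not practical as it stands. We do not know whether a fully polynomial scheme exists for $\alpha>1-1/w$. Replacing the nested simulation in (\ref{eq:proc}) by fitted conditional densities is a natural direction for further work.

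\appendix

\section{Proof of Lemmas \ref{lem:width} and \ref{lem:mm}}\label{app:lemmas}

\begin{proof}
For Lemma~\ref{lem:width} we may assume $\KL{q}{q'}<\infty$. Along a chain $t_1\prec t_2\prec\cdots$ the $\sigma$-fields
\begin{equation*}
\sigma(y_{t_1})\subseteq\sigma(y_{t_1},u_{t_1})\subseteq\sigma(y_{t_2})\subseteq\sigma(y_{t_2},u_{t_2})\subseteq\cdots
\end{equation*}
increase. The relative entropies of the restrictions of $q$ and $q'$ to them therefore form a nondecreasing sequence between $0$ and $\KL{q}{q'}$. By the chain rule, the increment from $\sigma(y_t)$ to $\sigma(y_t,u_t)$ is the $t$-th term of $\CD{q}{\MP[q']}$. So the terms of one chain sum to at most $\KL{q}{q'}$. Now sum over a partition into $w$ chains.

For Lemma~\ref{lem:mm}(i), put $q=q_\pi$. Then $q\ll p_\pi$, and $q$-almost surely
\begin{equation*}
\alpha J[\pi]=\alpha c+\alpha\log\frac{\mathrm dq}{\mathrm dp}+\gamma\log\frac{\mathrm dq}{\mathrm dp_\pi}.
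\end{equation*}
Each term on the right has a $q$-integrable negative part. Integration gives
\begin{equation*}
\alpha J[\pi]=\alpha\E_qc+\alpha\KL{q}{p}+\gamma\KL{q}{p_\pi},
\end{equation*}
where all three terms are nonnegative and hence finite. This proves the stated inequality. The rules of $\MP[p_\pi]$ agree with those of $\pi$ almost surely under $p_\pi$. So Lemma~\ref{lem:width} gives $\CD{q}{\pi}\le w\KL{q}{p_\pi}<\infty$.

For (ii), let $h_t$ and $h_t^q$ be the densities of $\pi$ and $\MP[q]$. The functions $\log h^q_t$ and $\log(h_t^q/h_t)$ are $q$-integrable, and their integrals are the $t$-th terms of $\CD{q}{\rho}$ and $\CD{q}{\pi}$. Hence $L_\pi>0$ almost surely under $q$, so $Z[\pi]>0$, and
\begin{equation}\label{eq:logL}
\E_q\log L_\pi=\CD{q}{\rho}-\CD{q}{\pi}.
\end{equation}
Substitute this into $\KL{q}{q_\pi}=\KL{q}{p}+\alpha\E_qc-\gamma\E_q\log L_\pi-\alpha J[\pi]$. \qed
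\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\begin{proof}
Write $q_j=q_{\pi^j}$. Let $\pi$ be any policy with $J[\pi]\le J[\rho]$, and put $q=q_\pi$ and $a_j=\KL{q}{q_j}$. By Lemma~\ref{lem:mm}(i) and $c\ge0$,
\begin{equation*}
a_0=\KL{q}{p}+\alpha\E_qc-\alpha J[\rho]\le J[\pi]-\alpha J[\rho]\le\gamma J[\rho].
\end{equation*}
By (\ref{eq:key}), (\ref{eq:sandwich}) and induction, all $a_j$ are finite and
\begin{equation}\label{eq:step}
\alpha\big(J[\pi^j]-J[\pi]\big)\le\theta a_{j-1}-a_j,\qquad j\ge1.
\end{equation}
Multiply by $\theta^{-j}$ and sum over $1\le j\le k$. The right side telescopes, and $J[\pi^j]\ge J[\pi^k]$. Thus $\alpha S_k(J[\pi^k]-J[\pi])\le a_0$, which proves the rate.

Now let $\theta<1$. If $J[\pi]\le J[\pi^k]$, the left side of (\ref{eq:step}) is nonnegative for $j\le k$, and so
\begin{equation}\label{eq:contract}
\KL{q_\pi}{q_k}\le\theta^k\gamma J[\rho].
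\end{equation}
Apply this to $\pi=\pi^l$ with $l\ge k$. By Pinsker's inequality the densities $r_k=\mathrm dq_k/\mathrm dp$ form a Cauchy sequence in $L^1(p)$. Let $r$ be the limit, and put $\pi^\infty=\MP[rp]$ and $Z^*=\sup Z=\lim Z[\pi^k]$.

Conditional expectation is continuous on $L^1(p)$, and $\E_p[r|y_t]>0$ almost surely on $\{r>0\}$. By (\ref{eq:M}), $L_{\pi^k}\to L_{\pi^\infty}$ in probability on $\{r>0\}$. Passing to the limit in
\begin{equation}\label{eq:rk}
Z[\pi^k]\,r_k=e^{-\alpha c}L_{\pi^k}^\gamma
\end{equation}
gives $Z^*r=e^{-\alpha c}L_{\pi^\infty}^\gamma$ on that set. Integration yields $Z[\pi^\infty]\ge Z^*$, so $\pi^\infty$ is optimal.

Every optimal $\pi$ satisfies (\ref{eq:contract}) for all $k$. Hence $q_\pi=rp$, that is, $L_\pi=(Z^*re^{\alpha c})^{1/\gamma}$ almost surely. So the optimal closed-loop law is unique. By (\ref{eq:rk}), $L_{\pi^k}$ converges to this density in probability. Scheff\'e's lemma gives convergence in $L^1(p)$. \qed
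\end{proof}

\section{Proof of Theorem \ref{thm:pbp}}\label{app:pbp}

\begin{proof}
Consider a finite model and a policy $\pi$ with $L_\pi>0$ almost surely under $p$. Replacing the rule $\pi_t$ by $\pi_t'$ multiplies $Z$ by
\begin{equation*}
\sum_y q_\pi(y_t=y)\sum_u q_\pi(u|y)\Big(\frac{\pi'_t(u|y)}{\pi_t(u|y)}\Big)^{\gamma}.
\end{equation*}
This expression is concave in $\pi_t'$. It is stationary at $\pi_t'=\pi_t$ exactly when $q_\pi(u|y)/\pi_t(u|y)$ does not depend on $u$. So such a policy is person-by-person optimal if and only if $\pi=\MP[q_\pi]$ at all information values of positive probability.

(i) Let $\pi$ be person-by-person optimal. Suppose that $L_\pi$ vanishes on a trajectory of positive prior probability, and let $h_t(y,u)$ be its first vanishing factor. Continue the trajectory after $u_t$ along transitions of positive probability and controls of positive density. This gives a trajectory of positive prior probability on which $h_t(y,u)$ is the only vanishing factor. Mixing $\pi_t(\cdot|y)$ with a point mass at $u$ of weight $\epsilon$ then adds at least a positive multiple of $\epsilon^\gamma$ to $Z$ and removes $O(\epsilon)$. Since $\gamma<1$, this is a contradiction.

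Hence $L_\pi>0$ and $\pi=\MP[q_\pi]$. For any policy $\pi'$ put $q=q_{\pi'}$. Then $\KL{q}{q_\pi}$ is finite, and (\ref{eq:key}) with $q'=q_\pi$ gives
\begin{equation*}
\alpha J[\pi]\le\Phi[q]-(1-\theta)\KL{q}{q_\pi}\le\alpha J[\pi'].
\end{equation*}

(ii) Let all variables be binary, and let the state components be independent fair coins. Let $A$ be a set of $w$ pairwise incomparable decisions. For $t\in A$, let $\xi^t$ be the trajectory that equals $1$ exactly on the variables in $Y_t$. Let $q'$ be the law proportional to $1$ on $\{\xi^t:t\in A\}$ and to $\epsilon$ on all other trajectories. Take the prior $\rho=\MP[q']$, so that $p$ has full support. Take the cost $c=-\alpha^{-1}\log(q'/p)$, shifted by a constant to be nonnegative. Then $q_\rho=q'$ and $\rho=\MP[q_\rho]$. So $\rho$ is a fixed point of (\ref{eq:iter}) and is person-by-person optimal.

Let $q$ be the point mass at the all-ones trajectory. This trajectory differs from every $\xi^t$, so $\KL{q}{q'}=\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. Fix $t\in A$. The event that all variables in $Y_t$ equal $1$ contains $\xi^t$. The event that all variables in $Y_t\cup\{u_t\}$ equal $1$ contains no $\xi^s$ with $s\in A$, because $Y_t\cup\{u_t\}\not\subseteq Y_s$. Hence $\rho_t(1|1,\dots,1)=O(\epsilon)$, and $\CD{q}{\rho}\ge w\log(1/\epsilon)-O(1)$. By (\ref{eq:sandwich}) and (\ref{eq:identity}),
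\begin{equation*}
\alpha\big(J[\rho]-J[\MP[q]]\big)\ge\gamma\CD{q}{\rho}-\KL{q}{q'}\ge(\theta-1)\log(1/\epsilon)-O(1).
\end{equation*}
Since $\theta>1$, this tends to infinity. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:lqg}}\label{app:lqg}

\begin{proof}
(i) The law $p$ is Gaussian, possibly supported on an affine subspace. If $\pi$ is linear-Gaussian, then $\mathrm dq_\pi/\mathrm dp$ is the exponential of a quadratic function, so the probability law $q_\pi$ is Gaussian. Under any Gaussian $q\ll p$, the conditional law $q(u_t|y_t)$ is Gaussian with affine mean and constant covariance. That covariance is positive definite because $q(u_t|y_t)\ll\rho_t$. So $\MP[q]$ is linear-Gaussian, and by induction so are all iterates. The equality of the infima follows from Theorem~\ref{thm:conv}. If $\theta<1$, the law $rp$ of \ref{app:conv} is a limit of Gaussian laws and hence Gaussian. So the optimal policy $\MP[rp]$ is linear-Gaussian.

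(ii) Let $x\sim\mathcal N(0,S^2)$. For $i=1,\dots,w$, agent $i$ observes only $y_i=x+e_i$, where the $e_i$ are independent standard Gaussians, and chooses $u_i\in\mathbb R$. The width is $w$. Take
\begin{equation*}
\rho_i(\cdot|y)=\mathcal N(y,1),\qquad c=\sigma^{-2}\sum_{i=2}^w(u_i-u_1)^2,\qquad0<\sigma<1 .
\end{equation*}
Below, $C_1,C_2,C_3$ are positive constants that depend only on $\alpha$ and $w$.

\emph{A nonlinear policy.} Let each agent condition its prior on the set $\mathbb Z+[0,\sigma]$. This set has prior probability at most $2\sigma$ for every $y$. Under $p$ and given $x$, the $u_i$ are independent with law $\mathcal N(x,2)$, whose density exceeds $1/5$ within distance $1$ of $x$. So with probability at least $(\sigma/5)^w$ they all lie in $\lfloor x\rfloor+[0,\sigma]$. On this event $c\le w$ and $L_\pi\ge(2\sigma)^{-w}$. Hence, for every $S$,
\begin{equation}\label{eq:nonlin}
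Z[\pi]\ge C_1\sigma^{w-\theta}.
\end{equation}

\emph{Linear policies.} Let $\pi_i(\cdot|y)=\mathcal N(a_iy+b_i,s_i^2)$. Completing the square shows that $\rho_i(u|y)^\alpha\pi_i(u|y)^\gamma$ equals a Gaussian density in $u$ multiplied by
\begin{equation*}
A_i(y)=\frac{s_i^\alpha}{\sqrt{\gamma+\alpha s_i^2}}\exp\Big(-\frac{\alpha\gamma\,((a_i-1)y+b_i)^2}{2(\gamma+\alpha s_i^2)}\Big)\le1 .
\end{equation*}
The mean of that Gaussian density is affine in $y$, with slope between $a_i$ and $1$.

Suppose first that all $a_i\ge1/2$. Dropping the factors $A_i$ gives $Z[\pi]\le\E e^{-\alpha c(\tilde u)}$, where the $\tilde u_i$ are drawn from these Gaussian densities. Given $x$, the $\tilde u_i$ are independent Gaussians with variance at least $1/4$, so their densities are at most $1$. Integrating over $\tilde u_2,\dots,\tilde u_w$ gives $Z[\pi]\le C_2\sigma^{w-1}$.

Suppose next that some $a_i<1/2$. We have $Z[\pi]\le\E A_i(y_i)$. Bounding the density of $y_i$ by its maximum gives $\E A_i(y_i)\le2s_i^\alpha/(S\sqrt{\alpha\gamma})$. Also $A_i\le s_i^{-\gamma}/\sqrt\alpha$. Use the first bound if $s_i\le S$ and the second otherwise. In both cases $Z[\pi]\le C_3S^{-\gamma}$.

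Given $\sigma$, choose $S$ so large that $C_3S^{-\gamma}\le C_2\sigma^{w-1}$. By (\ref{eq:nonlin}), the nonlinear policy then exceeds the value $Z$ of every linear-Gaussian policy by a factor of at least $(C_1/C_2)\sigma^{1-\theta}$. Since $\theta>1$, this tends to infinity as $\sigma\to0$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\begin{proof}
Lemma~\ref{lem:width} remains true when $w$ is only an upper bound on the width. Since $w\ge2$, we have $\gamma\le1/2\le\alpha$. Put
\begin{equation*}
\eta=\varepsilon/16,\qquad\delta=\eta e^{-\beta},\qquad N=\big\lceil(3Te^{2\beta}/\eta^2)^2\big\rceil .
\end{equation*}
Let $\hat\E$ denote expectation over the randomness of the procedures (\ref{eq:proc}). Put $g^j=\hat\E\hat g^j$, $z_j=\E_pg^j$ and $Z^*=\sup Z\ge e^{-\beta}$, and let $\hat\pi^0=\rho$. Given $\xi$, the factors of $\hat g^j(\xi)$ are independent. Jensen's inequality for the exponents $\gamma$ and $2\gamma\le1$ therefore gives
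\begin{equation}\label{eq:moments}
z_j\le Z[\hat\pi^j],\qquad\E_p\hat\E(\hat g^j)^2\le\E_pL_{\hat\pi^j}^{2\gamma}\le1 .
\end{equation}
So the weights have bounded variance at every depth and for every horizon.

\emph{One step.} Let $\tilde q_j=(\delta+g^j)p/(\delta+z_j)$. Fix $j$ and $t$, and write
\begin{equation*}
W(y,u)=\delta+\E_p[g^j|y,u],\quad W(y)=\delta+\E_p[g^j|y],\quad s(y,u)^2=\E_p[\hat\E(\hat g^j)^2|y,u].
\end{equation*}
By (\ref{eq:M}), the $t$-th density of $\MP[\tilde q_j]$ is $W(y,u)/W(y)$. The variable $\hat W^j_t(y,u)$ is at least $\delta$, has mean $W(y,u)$, and has variance at most $s^2/N$. As the logarithm is $1/\delta$-Lipschitz on $[\delta,\infty)$,
\begin{equation*}
\hat\E\log\hat W_t^j(y,u)\ge\log W(y,u)-\frac{s}{\delta\sqrt N}.
\end{equation*}
The denominator of $\hat h_t^{j+1}$, divided by $N$, has mean at most $W(y)+W(y,u)/N$. Moreover $W(y,u)\le\delta+s$. By Jensen's inequality the expected logarithm of this quantity is at most $\log W(y)+(\delta+s)/(\delta N)$. Hence
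\begin{equation}\label{eq:onestep}
\hat\E\log\hat h^{j+1}_t(y,u)\ge\log\frac{W(y,u)}{W(y)}-\frac{1+2s(y,u)}{\delta\sqrt N}.
\end{equation}

\emph{Telescoping.} Let $\pi$ be any policy with $J[\pi]\le J[\rho]\le\beta$, and put $q=q_\pi$. Then $\mathrm dq/\mathrm dp\le e^\beta L_\pi^\gamma$, so this density has $L^2(p)$ norm at most $e^\beta$. By (\ref{eq:moments}) and the Cauchy--Schwarz inequality, $\E_qs\le e^\beta$. The error terms in (\ref{eq:onestep}), integrated against $q$ and summed over $t$, thus total at most $3Te^\beta/(\delta\sqrt N)\le\eta$. From $\log g^{j+1}\ge\hat\E\log\hat g^{j+1}$ and (\ref{eq:logL}) we obtain
\begin{equation*}
\E_q\log g^{j+1}\ge-\alpha\E_qc+\gamma\CD{q}{\rho}-\gamma\CD{q}{\MP[\tilde q_j]}-\eta .
\end{equation*}
Put $a_j=\KL{q}{\tilde q_j}$. It is finite because $\mathrm d\tilde q_j/\mathrm dp$ is bounded below. Lemma~\ref{lem:width} and (\ref{eq:sandwich}) now give
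\begin{align*}
a_{j+1}&\le\KL{q}{p}-\E_q\log g^{j+1}+\log(\delta+z_{j+1})\\
&\le\alpha J[\pi]+\theta a_j+\eta+\log(\delta+z_{j+1}).
\end{align*}
Also $a_0\le2\beta$, because $\KL{q}{p}\le\beta$ and $\mathrm d\tilde q_0/\mathrm dp\ge e^{-\beta}$. Multiplying by $\theta^{-j-1}$ and summing over $0\le j<k$ yields
\begin{equation*}
-\log\Big(\delta+\max_{1\le j\le k}z_j\Big)\le\alpha J[\pi]+\eta+2\beta/S_k\le\alpha J[\pi]+2\eta .
\end{equation*}
Take the infimum over $\pi$ and use $\delta\le\eta Z^*$. This gives $\max_jz_j\ge(1-3\eta)Z^*$.

\emph{Selection.} Estimate each $z_j$ by the mean of $\lceil10k/\delta^2\rceil$ independent copies of $\hat g^j(\xi)$ with $\xi\sim p$. By (\ref{eq:moments}) and Chebyshev's inequality, with probability at least $9/10$ all $k$ estimates are accurate to $\delta$. Let $\hat z$ be the largest estimate and $j$ its index, and put $\hat J=-\alpha^{-1}\log\hat z$. On the same event,
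\begin{equation*}
(1-4\eta)Z^*\le\hat z\le(1+\eta)Z^*,\qquad Z[\hat\pi^j]\ge z_j\ge(1-5\eta)Z^* .
\end{equation*}
Both accuracy claims follow, because $-\alpha^{-1}\log(1-5\eta)\le16\eta=\varepsilon$.

\emph{Number of calls.} If an evaluation of $\hat h_t^j$ takes at most $C_j$ calls, we may take $C_0=0$ and $C_{j+1}=N+N^2(1+TC_j)$. So $C_j\le(3N^2T)^j$, which gives (\ref{eq:calls}). The number of arithmetic operations obeys the same bound. Exact real arithmetic is not needed: rounding each $\hat g^j$ down by a factor in $[e^{-\eta},1]$ preserves (\ref{eq:moments}) and adds $\eta$ to the error per step, which is absorbed by halving $\varepsilon$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
Here $1/n<\gamma\le1$, and we may assume that $\beta$ is rational. For a graph, with parallel edges allowed, let $\mathrm{mc}\in[1/2,1]$ be the largest fraction of edges in a cut. Approximating $\mathrm{mc}$ within any factor below $17/16$ is NP-hard \cite{hastad}. So it is NP-hard to compute $\mathrm{mc}$ to within $1/100$. Let $(v,v')$ denote a uniformly random oriented edge; then $v$ and $v'$ have the same law. We shall choose constants $\eta$, $K$ and $\delta$, in this order. None of them depends on the graph.

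\emph{Step 1: a continuous version of the cut problem.} The function $\phi(s)=1-(1-s)^\gamma$ is a power series on $[0,1]$ with nonnegative coefficients and leading term $\gamma s$. Since $n\gamma>1$, the ratio $\phi(s)/s^{n\gamma}$ is strictly convex in $\log s$ on $(0,1]$ and tends to infinity as $s\to0$. It therefore has a unique minimiser $\bar s$, with minimum $\kappa>0$. For $\mathbf s=(s_1,\dots,s_n)\in[0,1]^n$ put
\begin{equation*}
G(\mathbf s)=n\kappa\prod_is_i^\gamma+\sum_i(1-s_i)^\gamma .
\end{equation*}
The inequality of arithmetic and geometric means gives
\begin{equation*}
\sum_i\phi(s_i)\ge n\prod_i\phi(s_i)^{1/n}\ge n\kappa\prod_is_i^\gamma .
\end{equation*}
Hence $G\le n$, with equality exactly at $(0,\dots,0)$ and $(\bar s,\dots,\bar s)$.

Put $\bar\phi=\phi(\bar s)$ and $b=\bar s^\gamma(1-\bar\phi)/\bar\phi\ge0$, and define
\begin{equation*}
R(\mathbf s,\mathbf s')=(1-s_1)^\gamma\big(b+(s_2')^\gamma\big).
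\end{equation*}
Given a vector $\mathbf s_v$ for every vertex, let
\begin{equation*}
\Psi=\E\big[G(\mathbf s_v)+\eta R(\mathbf s_v,\mathbf s_{v'})\big].
\end{equation*}
If $\mathbf s_v=\chi_v\cdot(\bar s,\dots,\bar s)$ with $\chi_v\in\{0,1\}$, then
\begin{equation*}
\E R=\E\big[(1-\bar\phi\chi_v)(b+\bar s^\gamma\chi_{v'})\big]=b+\lambda\Pr(\chi_v\ne\chi_{v'}),\qquad\lambda=\tfrac12\bar\phi\,\bar s^\gamma>0 .
\end{equation*}

Let $\hat{\mathbf s}$ be a maximiser of $G$ nearest to $\mathbf s$. The function $R$ is bounded and uniformly continuous. Outside any neighbourhood of the two maximisers, $n-G$ has a positive lower bound. So there is a constant $C>0$ such that
\begin{equation*}
R(\mathbf s,\mathbf s')\le R(\hat{\mathbf s},\hat{\mathbf s}')+\lambda/1000+C\big(2n-G(\mathbf s)-G(\mathbf s')\big)
\end{equation*}
for all $\mathbf s,\mathbf s'$. With $\eta=1/(2C)$ it follows that
\begin{equation}\label{eq:psi}
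0\le\max\Psi-\big(n+\eta b+\eta\lambda\,\mathrm{mc}\big)\le\eta\lambda/1000 .
\end{equation}

\emph{Step 2: the model.} The horizon is $H=n+K$. A reading is a vertex, the symbol \emph{go}, or the symbol \emph{idle}. Every reading not specified below is \emph{idle}. On \emph{idle} the prior plays $1$ surely, so there is no choice. On \emph{go} the prior is a fair coin. On a vertex it plays $0$ with a small probability $r=e^{-\Lambda}$, to be fixed in Step 4.

The initial state selects a hidden scenario. For $\alpha>0$, the \emph{score} of a scenario is the conditional expectation of $e^{-\alpha c}L_\pi^\gamma$ under $p$. For $\alpha=0$, it is the conditional expectation of $-c-\log L_\pi$ under $p_\pi$. The average score over scenarios equals $Z[\pi]$ in the first case and $-J[\pi]$ in the second.

\emph{Step 3: the routine.} In the \emph{typical} scenario a fair coin selects agent 1 or agent 2. This agent reads \emph{go} from stage $n+1$ on. After each such round the sequence ends with probability $1/2$, and it ends surely after round $K$. The cost is $\beta$ if the control in the last round was $1$, and zero otherwise. This is the only cost in the model.

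Let $d$ collect the rules of agents 1 and 2 at the histories that consist of $n$ idle stages followed by \emph{go} readings only. It ranges over a compact set that does not depend on the graph. The typical score $U(d)$ is continuous. We maximise it by backward induction. In round $K$ the unique optimal rule has odds $e^\beta$ in favour of $0$. Consider an earlier round and $\alpha>0$. If $V\in(0,1]$ is the optimal score from the next round on, the rule must maximise $\sum_u\pi(u)^\gamma(e^{-\alpha\beta u}+V)$. The unique maximiser has odds
\begin{equation*}
\Big(\frac{1+V}{e^{-\alpha\beta}+V}\Big)^{1/\alpha}\ge\Big(\frac2{1+e^{-\alpha\beta}}\Big)^{1/\alpha}>1 .
\end{equation*}
For $\alpha=0$ the corresponding odds are $e^{\beta/2}$. All these rules give both controls positive probability, so every history is reached and $U$ has a unique maximiser $d^*$. The rules in $d^*$ ignore earlier controls, and their distance from the fair coin is bounded below independently of $K$.

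To \emph{drill} agent 1 or 2, after $n$ idle stages, means to give it all $K$ \emph{go} readings, with no cost attached. Under $d^*$ a drill multiplies the contribution to the score by $e^{-\alpha B}$ if $\alpha>0$, and subtracts $B$ if $\alpha=0$. Here $B$ is a sum over the $K$ rounds of $-\alpha^{-1}\log\sum_u2^{-\alpha}\pi(u)^\gamma$, respectively of the relative entropy of the rule to the fair coin. Each term is bounded below by a positive constant. So $B\to\infty$ as $K\to\infty$.

\emph{Step 4: the rare scenarios.} Choose $r$ as a power of $1/2$ with $B=2\Lambda+O(1)$. To \emph{call} agent $i$ at $v$ means to give it the reading $v$ at stage $i$. Its history is then the same in every scenario. Let the $i$-th entry of $\mathbf s_v$ be the probability that it plays $1$. Each rare scenario draws an oriented edge $(v,v')$ and proceeds in one of the following ways.
\begin{itemize}
\item[(A)] Call agents $1,\dots,n$ at $v$ in turn, and stop as soon as one plays $0$.
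\item[(B$_i$)] Call agent $i$ at $v$. If it plays $1$, drill agent 2 if $i=1$ and agent 1 otherwise.
\item[(C)] Call agent 1 at $v$. If it plays $1$, drill agent 2. If it plays $0$, call agent 2 at $v'$.
\end{itemize}
No agent is both called and drilled. Thus $d$ and the vectors $\mathbf s_v$ describe the whole policy, and they can be chosen independently. Let $d=d^*$, $\mathbf s=\mathbf s_v$ and $\mathbf s'=\mathbf s_{v'}$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $\mathbf s,\mathbf s'$.

For $\alpha>0$, a called agent contributes the factor $(1-r)^\alpha s_i^\gamma$ on the branch where it plays $1$, and $r^\alpha(1-s_i)^\gamma$ on the other branch. A drill contributes $O(r^{2\alpha})$. For $\alpha=0$, a call subtracts the relative entropy $\Lambda(1-s_i)+O(1)$, and a drill subtracts $2\Lambda+O(1)$. Summing over the branches gives the following scores.
\begin{equation*}
\begin{array}{c|c|c}
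&\alpha>0&\alpha=0\\\hline
\text{(A)}&\prod_is_i^\gamma+o(1)&\Lambda\big[\prod_is_i-1+o(1)\big]\\[2pt]
\text{(B}_i\text{)}&r^\alpha\big[(1-s_i)^\gamma+o(1)\big]&\Lambda\big[(1-s_i)-2+o(1)\big]\\[2pt]
\text{(C)}&r^\alpha\big[(1-s_1)^\gamma(s_2')^\gamma+o(1)\big]&\Lambda\big[(1-s_1)s_2'-2+o(1)\big]
\end{array}
\end{equation*}
Up to a positive prefactor, an additive constant and the $o(1)$ error, these are exactly the terms of which $G+\eta R$ is a combination with positive coefficients. Give each scenario a probability proportional to its coefficient divided by its prefactor, rounded to a rational number with relative error $o(1)$. The average score of the rare scenarios is then $\mu(\Psi+o(1))+\nu$, where $\mu>0$ and $\nu$ depend neither on the graph nor on the policy. Fix $K$ so large that this $o(1)$ term is at most $\eta\lambda/1000$ in absolute value.

\emph{Step 5: mixing.} Let the typical scenario have probability $1-\delta$, and the mixture of rare scenarios probability $\delta$. Write $X(\mathbf s,d)$ for the average rare score, where $\mathbf s$ now stands for all the vectors $\mathbf s_v$. It depends on $d$ only through the contributions of the two drills. These are continuous in $d$ and enter linearly with coefficients bounded by $1$. Since $d^*$ is the unique maximiser of $U$, compactness gives a constant $C'$, independent of the graph and of $\mathbf s$, such that
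\begin{equation*}
X(\mathbf s,d)\le X(\mathbf s,d^*)+\mu\eta\lambda/1000+C'\big(U(d^*)-U(d)\big).
\end{equation*}
Choose a rational $\delta\in(0,1)$ with $\delta C'\le1-\delta$. The optimal total score then differs from $(1-\delta)U(d^*)+\delta\max_{\mathbf s}X(\mathbf s,d^*)$ by at most $\delta\mu\eta\lambda/1000$.

Combine this with Step 4 and (\ref{eq:psi}). With $a_1=\delta\mu\eta\lambda>0$ and a constant $a_0$, both independent of the graph, the optimal score lies within $3a_1/1000$ of $a_0+a_1\mathrm{mc}$. The optimal score equals $e^{-\alpha\inf J}$ or $-\inf J$, and both are $1$-Lipschitz functions of $\inf J\ge0$. So an estimate of $\inf J$ to within $\varepsilon=a_1/1000$, together with fixed rational approximations of the constants, determines $\mathrm{mc}$ to within $1/100$.

Finally, a state records the scenario, the oriented edge, the stage and a bounded number of flags. The Dec-POMDP therefore has rational tables of polynomial size and can be constructed in polynomial time. \qed
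\end{proof}

\end{document}
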